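# Lexicographic Counters Capture Inductive Transition Invariants over O-Minimal Real Fields, and Ranking Functions Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the termination certificates that a constraint solver can express in real arithmetic. Our main result holds in every o-minimal expansion of the real field, including nonlinear real arithmetic. A definable relation has a definable, inductive, disjunctively well-founded transition invariant if and only if it is definably simulated by finitely many lexicographically decreasing counters. In linear real or rational arithmetic, the simulation can be taken linear when the disjuncts have piecewise-affine ranking functions. The simulation cannot in general be replaced by a ranking function. We give a four-variable linear program whose termination follows from a linear transition invariant with three linear ranking functions, but which has no lexicographic ranking function in any o-minimal expansion of the real field. In nonlinear real arithmetic, counters are also strictly stronger than transition invariants whose disjuncts have semialgebraic ranking functions. These results yield templates for positively occurring well-founded predicates that make stratified counterexample-guided synthesis relatively complete with respect to such transition invariants.

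## 1 Introduction

Many verifiers reduce temporal properties of programs to constraints on unknown predicates. Liveness properties require a certificate that some relation is well-founded, and solvers differ in the certificates they use.

Unno, Satake, Terauchi and Koskinen [26] reduce the fixpoint logic μCLP to a class of constraints now called pfwCSP. They solve it by stratified counterexample-guided inductive synthesis (CEGIS), filling each well-founded predicate with a *lexicographic ranking function*. Solvers for existentially quantified Horn clauses [5] rely on Ramsey's theorem and look for a *disjunctively well-founded transition invariant* [23]. A third group of tools adds *counters* to the program [12, 15, 16].

When arbitrary sets are allowed, transition invariants and ordinal ranking functions are both complete for termination. A solver, however, returns formulas of its background theory. What it can prove therefore depends on a question of definability: if the theory contains a certificate of one kind, does it contain one of another kind? Unno et al. name the gap between ordinary and disjunctive well-foundedness, with the theory held fixed, as an obstacle to comparing the two constraint classes. Their relative completeness theorem covers the problems that have a solution in their templates, and leaves open which problems those are.

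We answer this question for real arithmetic. The right certificate turns out to be a *multi-valued* lexicographic ranking function, which we call a *counter ranking*.

The first part of the paper proves a converse ranking theorem. In any o-minimal expansion of the real field, every definable transitive well-founded relation has a definable counter ranking. Every definable inductive transition invariant that proves termination can therefore be converted into one (Theorem 4.1). The disjuncts may be well-founded for any reason, and need not themselves be definable. The underlying result is a dichotomy: a definable transitive relation has either a definable recurrent set or a definable counter ranking (Theorem 4.2). Linear transition invariants with piecewise-affine ranking functions give linear counter rankings (Theorem 4.3).

The second part shows that the two established kinds of certificate fall short. For semialgebraic programs and certificates, the classes of provably terminating programs satisfy

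$$
\begin{array}{c}\text{lexicographic}\\ \text{ranking functions}\end{array}
\subsetneq
\begin{array}{c}\text{transition invariants}\\ \text{with ranked disjuncts}\end{array}
\subsetneq
\begin{array}{c}\text{counter}\\ \text{rankings}\end{array}
=
\begin{array}{c}\text{transition invariants with}\\ \text{well-founded disjuncts.}\end{array}
$$

The first gap already appears for a linear program, and it persists for ranking functions from any o-minimal expansion of the real field (Theorem 5.1). Adding polynomials, exponentials or more pieces to a lexicographic template does not close it.

Our conversion uses the compactness theorem and gives no bound on the number of counters or the size of the certificate. In linear and nonlinear real arithmetic the certificate can be found by search.

Section 2 illustrates the results, and Section 3 defines the certificates. Section 4 proves the conversion theorems, and Section 5 proves the separations. Section 6 applies the results to stratified CEGIS. Sections 7 and 8 discuss related work and open problems.

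## 2 Overview

### 2.1 A Linear Program with No Lexicographic Ranking Function

Consider the following program over nonnegative reals. The call `upto(t)` returns any value in $[0,t]$ and stops the program if $t<0$. The call `any()` returns any nonnegative value.

```
loop {
  if (a >= b + 1) m = any(); else m = upto(m - 1);
  if (b >= a + 1) n = any(); else n = upto(n - 1);
  a = upto(a);  b = upto(b);
}
```

Its transition relation on $[0,\infty)^4$ is

$$R_1:\quad a'\le a\ \wedge\ b'\le b\ \wedge\ (m'\le m-1\vee a\ge b+1)\ \wedge\ (n'\le n-1\vee b\ge a+1).$$

It is contained in

$$T_1:\quad a'\le a\ \wedge\ b'\le b\ \wedge\ (m'\le m-1\vee a\ge b'+1)\ \wedge\ (n'\le n-1\vee b\ge a'+1).$$

The relation $T_1$ is transitive, because $a$ and $b$ never increase. If a pair in $T_1$ lowers neither $m$ nor $n$ by 1, then it lowers $a+b$ by at least 2. The three linear functions $m$, $n$ and $a+b$ thus prove termination by Ramsey's theorem.

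Over the integers, $(a+b,\ \textbf{if } a\ge b \textbf{ then } n \textbf{ else } m)$ is a lexicographic ranking function. Over the reals it fails, because the program can cross the line $a=b$ while lowering $a+b$ arbitrarily little. Theorem 5.1 shows that every o-minimal candidate fails.

### 2.2 Counter Rankings

The remedy is to allow a state several ranks. Relate $(a,b,m,n)$ to every pair $(r_1,r_2)$ with

$$(r_1\ge b\wedge r_2\ge n)\ \vee\ (r_1\ge a\wedge r_2\ge m).$$

Suppose the first disjunct holds before a step. If $n$ drops by at least 1, then $(r_1,r_2-1)$ is a rank of the new state. Otherwise $b\ge a+1$, and $(r_1-1,m')$ is a rank of the new state by the second disjunct. The other case is symmetric.

Every step can thus be matched by a lexicographic decrease. The rank in use depends on the history of the run, which a function of the current state cannot record.

### 2.3 From Transitivity to Counters

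In general, the counters are computed from finitely many remembered states $x_1,\dots,x_k$. The $i$-th counter is $f_i(x_1,\dots,x_{i-1};x_i)$, so earlier remembered states select the function that measures later ones.

Compactness reduces the existence of these functions to a statement about one nonstandard state $y$: some definable function separates $y$, by a gap of 1, from all states of a given submodel that lie above it. To prove this, we describe the behavior of $y$ over the submodel by a finite tuple $z$, and order the possible tuples. If $z$ lies below itself, we obtain a recurrent set. Otherwise the order is a closed strict partial order around $z$, and it yields the separating function.

## 3 Termination Certificates Modulo Theories

### 3.1 Background Theories

We work in a structure $\mathcal R$ of one of two kinds.

- In the *field case*, $\mathcal R$ is an o-minimal expansion of $(\mathbb R,+,\cdot,<)$. This means that every definable subset of $\mathbb R$ is a finite union of points and intervals. In the real field itself, the definable sets are the semialgebraic sets.
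- In the *linear case*, $\mathcal R=(\mathbb R,+,<)$. The definable sets are the Boolean combinations of linear inequalities with rational coefficients and real constant terms.

"Definable" allows real parameters. A *model* is an elementary extension of $\mathcal R$, and "$L$-definable" allows parameters from the model $L$. We use the same name for a definable object and its interpretation in a larger model. Distances are taken in the maximum norm, and the distance to the empty set is infinite.

We use basic o-minimality freely [9]: the monotonicity theorem, dimension theory, generic continuity of definable functions, and definable choice. In particular, the definable closure $L\langle z\rangle$ of $L$ and a tuple $z$ is a model. In the field case, a continuous definable function attains its extrema on a nonempty closed bounded definable set. We also need two deeper results.

**Fact A** (Marker and Steinhorn [20]). *Let $M\preceq N$ be o-minimal expansions of real closed fields. Suppose that each element of $N$ bounded by elements of $M$ is infinitesimally close, relative to $M$, to an element of $M$. Then the intersection of any $N$-definable subset of $N^n$ with $M^n$ is $M$-definable.*

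**Fact B** (Ramakrishnan and Steinhorn [25], Ramakrishnan [24]). *In an o-minimal expansion $L$ of an ordered group with a named positive element, every definable partial order extends to a definable linear order, and every definable linear order embeds definably into some $(L^l,<_{\mathrm{lex}})$.*

### 3.2 Certificates

Let $R\subseteq X\times X$ be definable, where $X\subseteq\mathbb R^d$ is definable. We call $R$ *well-founded* if there is no infinite sequence $x_0\,R\,x_1\,R\,x_2\cdots$. A *recurrent set* [13] is a nonempty $Y\subseteq X$ in which every state has an $R$-successor in $Y$. The *ranking relation* of $f:X\to\mathbb R$ is

$$\{(x,y)\mid f(x)\ge0\ \wedge\ f(y)\le f(x)-1\}.$$

All three kinds of certificate below are required to be definable.

**Definition 3.1.** A *lexicographic ranking function* [7] for $R$ is a tuple $f_1,\dots,f_k:X\to\mathbb R$ such that each $(x,y)\in R$ lies in the ranking relation of some $f_i$ and satisfies $f_j(y)\le f_j(x)$ for all $j<i$.

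**Definition 3.2.** A *Ramsey certificate* for $R$ is a relation $T\supseteq R$ that is contained in a finite union of well-founded relations and is inductive: $T(x,y)\wedge R(y,z)$ implies $T(x,z)$. It is *ranked* if the well-founded relations can be chosen to be ranking relations of definable functions.

For $r,r'\in[0,\infty)^k$, write $r\rhd r'$ if there is an $i$ with $r'_i\le r_i-1$ and $r'_j=r_j$ for all $j<i$. This relation is transitive. It is well-founded, since $r\rhd r'$ implies $\lfloor r'\rfloor<_{\mathrm{lex}}\lfloor r\rfloor$.

**Definition 3.3.** A *counter ranking* for $R$ is a set $S\subseteq X\times[0,\infty)^k$ whose sections $S_x$ are all nonempty and satisfy

$$R(x,y)\ \wedge\ r\in S_x\ \Longrightarrow\ \exists r'\in S_y.\ r\rhd r'.$$

For an arbitrary definable $S\subseteq X\times[0,\infty)^k$, put

$$W_S(x,y)\ :\Longleftrightarrow\ S_x\ne\emptyset\ \wedge\ \forall r\in S_x\ \exists r'\in S_y.\ r\rhd r'.$$

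**Lemma 3.4.**

1. *Every Ramsey certificate for $R$ contains a definable transitive well-founded relation that contains $R$. Conversely, any such relation is a Ramsey certificate.*
2. *$W_S$ is always definable, transitive and well-founded. It contains $R$ if $S$ is a counter ranking for $R$.*
3. *A relation with a lexicographic ranking function has a ranked Ramsey certificate.*

*Proof.* (1) Let $x\succ y$ mean $T(x,y)\wedge\forall w\,(T(w,x)\Rightarrow T(w,y))$. This relation is transitive and lies between $R$ and $T$. By transitivity and Ramsey's theorem, an infinite $\succ$-chain would have an infinite subchain in one of the well-founded relations covering $T$. The converse is immediate.

(2) Transitivity is inherited from $\rhd$. An infinite $W_S$-chain lifts to an infinite $\rhd$-chain. The last assertion restates Definition 3.3.

(3) Take all pairs that satisfy the condition of Definition 3.1. If two consecutive pairs satisfy it at indices $i$ and $i'$, their composite satisfies it at $\min(i,i')$. ∎

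## 4 Reduction from Ramsey Certificates to Counter Rankings

**Theorem 4.1.** *In an o-minimal expansion of the real field, the following are equivalent for a definable relation $R$:*

1. *$R$ has a Ramsey certificate;*
2. *$R$ is contained in a definable transitive well-founded relation;*
3. *$R$ has a counter ranking.*

**Theorem 4.2.** *In an o-minimal expansion of the real field, a definable transitive relation has either a definable recurrent set or a counter ranking, and not both.*

**Theorem 4.3.** *In linear real arithmetic, and in linear rational arithmetic, every definable relation with a ranked Ramsey certificate has a counter ranking in the same theory.*

These follow from three lemmas about a definable transitive relation $\succ$ on $X$. We write $x\succeq y$ for "$x\succ y$ or $x=y$". Say that $\succ$ has the **gap property** if, for all models $L\preceq N$ and all $y\in X(N)$, there is an $L$-definable $f:X\to[0,\infty)$ such that

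$$f(x)\ge f(y)+1\qquad\text{for every }x\in X(L)\text{ with }x\succ y. \tag{1}$$

**Lemma 4.4.** *If $\succ$ has the gap property, then it has a counter ranking.*

**Lemma 4.5.** *In the field case, if $\succ$ has no definable recurrent set, then it has the gap property.*

**Lemma 4.6.** *In the linear case, if $\succ$ is covered by finitely many ranking relations of definable functions, then it has the gap property.*

*Proof of the theorems.* Lemmas 4.4 and 4.5 give one of the alternatives in Theorem 4.2, and Lemma 3.4(2) excludes having both. A well-founded relation has no recurrent set, and a counter ranking for $\succ$ is one for every subrelation. So Theorem 4.1 follows using Lemma 3.4. Theorem 4.3 over $\mathbb R$ follows in the same way from Lemmas 4.4 and 4.6.

Over $\mathbb Q$, the hypothesis is a first-order statement about the given formulas, so it also holds over $\mathbb R$. We obtain a formula for $S$ with real parameters. The existence of parameters that make this formula a counter ranking is again first-order, and it transfers back because $(\mathbb Q,+,<)\preceq(\mathbb R,+,<)$. ∎

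### 4.1 From Gaps to Counters

*Proof of Lemma 4.4.* We introduce variables, each ranging over $X$, in stages, starting from $V_0=\emptyset$. For every definable $f:X^j\times X\to[0,\infty)$ and every $j$-tuple $\bar v$ from $V_n$, create a new variable $x$ with the condition

$$x\succ y\ \wedge\ f(\bar v;x)<f(\bar v;y)+1. \tag{2}$$

Let $V_{n+1}$ consist of $V_n$ and these new variables. The variable $y$ is common to all conditions.

Suppose all conditions hold in some model $N$. Let $L$ be the definable closure of $\mathbb R$ and the values of the variables in $\bigcup_nV_n$. Every $L$-definable function $X\to[0,\infty)$ has the form $f(\bar v;\cdot)$ for some $f$ and $\bar v$ as above. (Take $f$ to be 0 at parameter values where the defining formula does not give such a function.) The corresponding condition (2) contradicts (1).

By compactness, finitely many conditions are unsatisfiable in $\mathcal R$. Enlarge this finite set so that it contains the condition of each variable other than $y$ that it mentions. It stays finite, because the other variables in a condition come from earlier stages. List these variables by stage as $x_1,\dots,x_k$. After adding dummy arguments, we have definable nonnegative functions $f_1,\dots,f_k$ such that, in $\mathcal R$,

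$$\bigwedge_{i=1}^k x_i\succ y\ \Longrightarrow\ \bigvee_{i=1}^k f_i(x_1,\dots,x_{i-1};y)\le f_i(x_1,\dots,x_{i-1};x_i)-1. \tag{3}$$

Let $r\in S_x$ if there are $x_1,\dots,x_k\succeq x$ with $r_i=f_i(x_1,\dots,x_{i-1};x_i)$ for all $i$. Taking every $x_i=x$ shows that $S_x\neq\emptyset$.

Now let $r\in S_x$, with witnesses $x_1,\dots,x_k$, and let $x\succ y$. By transitivity every $x_i\succ y$, so (3) supplies an index $i$. The witnesses $x_1,\dots,x_{i-1},y,\dots,y$ give an $r'\in S_y$ with $r\rhd r'$. ∎

### 4.2 The Gap Property in the Field Case

*Proof of Lemma 4.5.* For each formula, it is a first-order statement that none of its instances defines a recurrent set. So no model has a definable recurrent set.

Fix $L$, $N$ and $y$. We may assume that $N=L\langle y\rangle$. We may also assume that some $x\in X(L)$ satisfies $x\succ y$, since otherwise $f=0$ works. Call an element of $N$ *bounded* if its absolute value is below some element of $L$. Call it *infinitesimal* if its absolute value is below every positive element of $L$.

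**Step 1: the bounded part of $y$.** Choose a tuple $z\in N^p$ of maximal length that is independent over $L$, in the sense of definable closure, and such that all elements of $M=L\langle z\rangle$ are bounded. Such a tuple exists because $p\le d$; it may be empty. Every positive element of $M$ exceeds a positive element of $L$.

Each bounded $a\in N$ is infinitesimally close to an element of $M$. Suppose not. Any $M$-definable function of one variable is continuous on an open interval around $a$ with endpoints in $M$. Since $a$ is not infinitesimally close to either endpoint, it lies in a closed subinterval with endpoints in $M$. The function is bounded there by an element of $M$. Hence all elements of $M\langle a\rangle$ are bounded, contradicting maximality.

Write $\operatorname{st}(a)$ for the unique element of $M$ infinitesimally close to $a$. Fact A now applies to $M\preceq N$.

Since $z$ is independent, it lies in no $L$-definable set of dimension less than $p$. Therefore any formula over $L$ that holds at $z$ holds on an $L$-definable open set containing $z$. Likewise, any $L$-definable function defined at $z$ is continuous on such a set. We keep one such open set $\Omega$ and shrink it finitely often.

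**Step 2: a definable description of $y$.** By Fact A there is a formula $P(x,w)$ over $L$ such that

$$P(x,z)\iff x\succ y\qquad\text{for all }x\in X(M). \tag{4}$$

Replace $P(x,w)$ by $\exists x'\,(x\succeq x'\wedge P(x',w))$. By transitivity, (4) still holds. Put

$$K_x=\{w\mid P(x,w)\},\qquad \delta_x(u)=\min(1,\operatorname{dist}(u,K_x)).$$

Then $x\succ x'$ implies $K_{x'}\subseteq K_x$, and hence $\delta_x\le\delta_{x'}$.

By Fact A, the set $\{(u,t)\in M^p\times M\mid\delta_y(u)<t\}$ is $M$-definable. Taking the infimum over $t$, we obtain an $L$-definable function $h$ with values in $[0,1]$ such that

$$h(z,u)=\operatorname{st}\delta_y(u)\qquad\text{for all }u\in M^p.$$

After shrinking $\Omega$, the following hold for every $w\in\Omega$.

- **(a)** The function $h(w,\cdot)$ is 1-Lipschitz.
- **(b)** We have $w\in K_x$ for some $x\in X$.
- **(c)** If $w\in K_x$, then for all $u,u'$ and all $\varepsilon>0$ there is an $x'$ with $x\succ x'$ such that $|\delta_{x'}(u)-h(w,u)|<\varepsilon$ and $|\delta_{x'}(u')-h(w,u')|<\varepsilon$.

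It suffices to check these in $M$ at $w=z$. Property (a) is inherited from $\delta_y$, and (b) follows from (4) and our initial assumption. For (c), let $x,u,u',\varepsilon$ come from $M$, with $z\in K_x$. By (4), $y$ is a witness for $x'$ in $N$. Since $M\preceq N$, there is also a witness in $M$.

We may further assume that $h$ is continuous on $\Omega\times L^p$. To see this, let $B$ be the set of $(w,u)\in\Omega\times L^p$ such that $h(\cdot,u)$ is discontinuous at $w$. Each fiber of $B$ over a point $u$ has dimension less than $p$, so $\dim B<2p$. By (a), the oscillation of $h(\cdot,u)$ at $w$ is Lipschitz in $u$, so each fiber of $B$ over a point $w$ is open. The set of $w$ with nonempty fiber therefore has dimension less than $p$, and it omits $z$. Shrink $\Omega$ to avoid this set. Continuity in $w$, together with (a), gives joint continuity.

**Step 3: $h(z,z)>0$.** Otherwise, shrink $\Omega$ so that $h(w,w)=0$ on it. The $L$-definable set

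$$Y=\{x\in X\mid K_x\cap\Omega\ne\emptyset\}$$

is nonempty by (b). Let $x\in Y$ and $w\in K_x\cap\Omega$. Choose $0<\varepsilon<1$ so that the $\varepsilon$-ball around $w$ lies in $\Omega$. By (c), there is an $x'$ with $x\succ x'$ and $\delta_{x'}(w)<\varepsilon$, so $x'\in Y$. Thus $Y$ is recurrent, a contradiction.

We may therefore assume that $h(w,w)>0$ on $\Omega$.

**Step 4: a closed partial order.** For $w,w'\in\Omega$, write $w\sqsupset w'$ if $h(w,w')=0$. We claim that

$$w\sqsupset w'\ \Longrightarrow\ h(w,u)\le h(w',u)\quad\text{for all }u. \tag{5}$$

Take a small $\varepsilon>0$. By (b) and (c), there is an $x$ with $\delta_x(w')<\varepsilon$ and $\delta_x(u)>h(w,u)-\varepsilon$. Choose $w''\in K_x$ within $\varepsilon$ of $w'$. For small $\varepsilon$ it lies in $\Omega$. Applying (c) at $w''$ gives an $x'$ with $x\succ x'$ and $\delta_{x'}(u)<h(w'',u)+\varepsilon$. Hence

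$$h(w,u)-\varepsilon<\delta_x(u)\le\delta_{x'}(u)<h(w'',u)+\varepsilon.$$

Letting $\varepsilon$ tend to 0 and using continuity proves (5).

By (5), $\sqsupset$ is transitive. It is irreflexive by Step 3, and closed in $\Omega\times\Omega$ by continuity of $h$.

**Step 5: ranking this order.** By Fact B there is an $L$-definable $g=(g_1,\dots,g_l)$ on $\Omega$ such that $w\sqsupset w'$ implies $g(w')<_{\mathrm{lex}}g(w)$. Shrink $\Omega$ so that $g$ is continuous.

Both $|z|$ and the reciprocal of the distance from $z$ to the complement of $\Omega$ are bounded. So there is an $L$-definable closed bounded set $Q$ with $z\in Q\subseteq\Omega$. Put

$$E_i=\{(w,w')\in Q^2\mid w\sqsupset w'\ \wedge\ g_j(w)=g_j(w')\text{ for all }j<i\}.$$

These sets are closed and bounded, and $E_{l+1}=\emptyset$.

By downward induction on $i$, we find continuous $L$-definable functions $G_i$ on $Q$ with $G_i(w)>G_i(w')$ on $E_i$. Start with $G_{l+1}=0$. On $E_i$ we have $g_i(w)\ge g_i(w')$. The pairs in $E_i$ with $G_{i+1}(w)\le G_{i+1}(w')$ form a closed bounded set disjoint from $E_{i+1}$. On that set, $g_i(w)-g_i(w')$ has a positive lower bound in $L$. Since $G_{i+1}$ is bounded, $G_i=Cg_i+G_{i+1}$ works for sufficiently large $C\in L$.

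The difference $G_1(w)-G_1(w')$ has a positive lower bound on $E_1$. Scaling and shifting $G_1$ gives a continuous $L$-definable $G\ge1$ on $Q$ such that

$$w,w'\in Q\ \wedge\ w\sqsupset w'\ \Longrightarrow\ G(w')\le G(w)-2. \tag{6}$$

**Step 6: the gap.** Define

$$f(x)=\sup\big(\{0\}\cup\{G(w)\mid w\in K_x\cap Q\}\big).$$

If $x\in X(L)$ and $x\succ y$, then $z\in K_x\cap Q$ by (4). So $f(x)\ge G(z)$.

Now take any $v\in K_y\cap Q$ in $N$. Since $Q$ is closed and bounded, $w'=\operatorname{st}(v)$ exists and lies in $Q(M)$. The value $\delta_y(w')\le|v-w'|$ is infinitesimal, so $h(z,w')=0$. By (6), $G(w')\le G(z)-2$. By continuity, $G(v)$ is infinitesimally close to $G(w')$, so $G(v)\le G(z)-1$.

Since also $0\le G(z)-1$, we get $f(y)\le G(z)-1$. This proves (1). ∎

### 4.3 The Gap Property in the Linear Case

Step 5 multiplies by elements of $L$, which is not possible in linear arithmetic. The ranked hypothesis compensates by supplying gaps of a fixed size.

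We use the following consequence of quantifier elimination, valid in any model of the linear case.

**(∗)** *If $\theta(u,t)$ is definable and $u$ is restricted to a bounded set, there is a $t_0$ such that, for each such $u$, the truth of $\theta(u,t)$ is independent of $t\ge t_0$.*

Indeed, each inequality that involves $t$ is eventually constant on that set.

*Proof of Lemma 4.6.* Replace each given function $f$ by $\max(f+1,0)$. This gives nonnegative definable $F_1,\dots,F_n$ such that $x\succ x'$ implies $F_i(x')\le F_i(x)-1$ for some $i$.

Fix $L\preceq N$ and $y$. These models are ordered $\mathbb Q$-vector spaces containing $\mathbb R$. In this proof, *infinitesimal* means smaller in absolute value than every positive rational. Let $\mathfrak m$ be the subspace of infinitesimals of $N$. Choose subspaces $\mathbb R\subseteq L_0\subseteq N_0$ with

$$L=L_0\oplus(\mathfrak m\cap L),\qquad N=N_0\oplus\mathfrak m.$$

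By quantifier elimination, $L_0$ and $N_0$ are elementary submodels. The projection $\pi:N\to N_0$ maps $L$ onto $L_0$. Every element of $N_0$ bounded by integers is real. In particular, every positive element of $N_0$ exceeds a positive rational.

**Step 1: a monotone family of functions.** Let $J$ be the set of $j$ for which $F_j(y)$ is bounded by an element of $L$. Choose $b\in L_0$ so that $u^*=(F_j(y))_{j\in J}$ lies in the cube $I=[0,b]^J$. Define

$$K_x=\Big\{u\in I\ \Big|\ \forall t\ \exists x'.\ x\succ x'\wedge\bigwedge_{j\in J}F_j(x')\ge u_j\wedge\bigwedge_{j\notin J}F_j(x')\ge t\Big\},$$

and let $c_x(u)=\max(0,1-\operatorname{dist}(u,K_x))$ on $I$. By transitivity, $x\succ x'$ implies $c_{x'}\le c_x$.

Suppose $x\in X(L)$ and $x\succ y$. Then $y$ witnesses the inner formula at $u=u^*$ for every $t\in L$. By (∗), $u^*\in K_x$, so $c_x(u^*)=1$.

Next suppose $u\in K_y$. Take $t$ above all the values $F_j(y)$, and a witness $x'$. Some $F_j$ drops by at least 1 from $y$ to $x'$, and necessarily $j\in J$. Then $u_j\le u_j^*-1$. Hence $c_y(u^*)=0$.

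**Step 2: removing infinitesimals.** The closure of $K_y$ is a finite union of polyhedra with rational normals. By Fourier–Motzkin elimination, the distance to each nonempty one is a maximum of affine functions with rational slopes. Thus $c_y=H_w$ for some tuple $w$ from $N$, where

$$H_w(u)=\min\Big(1,\max\big(0,\max_j\min_k(a_{jk}\cdot u+w_{jk})\big)\Big)\qquad(u\in I)$$

and the $a_{jk}$ are finitely many rational vectors. Put $z=\pi(w)$. Then $H_z$ and $c_y$ differ by at most the infinitesimal $|w-z|$.

Apply Fact B in $L_0$ to definably chosen representatives of the functions $H_v$, ordered pointwise. This gives an $L_0$-definable $g=(g_1,\dots,g_l)$ with

$$g(v)=g(v')\iff H_v=H_{v'},\qquad H_v\le H_{v'}\Longrightarrow g(v)\le_{\mathrm{lex}}g(v').$$

Note that $g(z)\in N_0^l$.

**Step 3: the case $g(z)\in L_0^l$.** By elementarity, $H_z=H_v$ for some $v$ from $L_0$. Put

$$f(x)=2\max\big(0,\sup_{u\in I}(c_x(u)-H_v(u))\big).$$

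Then $f(y)$ is infinitesimal. For $x\in X(L)$ with $x\succ y$, evaluation at $u^*$ shows that $f(x)$ is at least 2 minus an infinitesimal. So (1) holds.

**Step 4: the remaining case.** Let $i$ be least with $g_i(z)\notin L_0$. By quantifier elimination, $z$ lies in a set defined over $L_0$ by equations and strict inequalities, on which $g_1,\dots,g_{i-1}$ are constant and $g_i$ is affine. Each strict inequality holds at $z$ with a positive rational margin. So this set contains an $L_0$-definable closed polyhedron $Q$ with $z\in Q$.

The function $g_i$ is bounded on $Q$. Otherwise, definably choose $v(t)\in Q$ with $|g_i(v(t))|\ge t$. By (∗), applied to the graph of $H_{v(t)}$ inside $I\times[0,1]$, the function $H_{v(t)}$ is eventually independent of $t$. Then so is $g(v(t))$, a contradiction. After adding a constant from $L_0$, assume $g_i\ge0$ on $Q$.

The function $e(v,v')=\sup_{u\in I}(H_v(u)-H_{v'}(u))$ is continuous and piecewise affine. It is positive on the closed polyhedron

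$$\{(v,v')\in Q^2\mid g_i(v)\ge g_i(v')+1\}.$$

If this polyhedron is nonempty, $e$ attains its minimum there, by linear programming on finitely many closed pieces. The minimum is a positive element of $L_0$. So there is a rational $\eta>0$ such that, for $v,v'\in Q$,

$$H_v\le H_{v'}+2\eta\ \Longrightarrow\ g_i(v)<g_i(v')+1. \tag{7}$$

Define

$$f(x)=\sup\big(\{0\}\cup\{g_i(v)\mid v\in Q,\ H_v\le c_x+\eta\}\big).$$

Since $c_y\le H_z+\eta$, (7) gives $f(y)\le g_i(z)+1$. For $x\in X(L)$ with $x\succ y$, we have $H_z\le c_y+\eta\le c_x+\eta$, so $f(x)\ge g_i(z)$.

If (1) failed for this $x$, then $f(x)-g_i(z)$ would lie in $[0,2]$. Its projection $\pi(f(x))-g_i(z)$ would be real. Since $\pi(f(x))\in L_0$, this would give $g_i(z)\in L_0$, a contradiction. ∎

**Remark 4.7.** The word "ranked" cannot be dropped from Theorem 4.3. The relation $y\ge2x$ on $(0,1]$ is transitive and well-founded, and has arbitrarily long runs. Suppose it had a linear counter ranking. By definable choice, the initial counters and their updates could be taken piecewise affine. Since the states are bounded, the counters after $j$ steps would be bounded in terms of $j$ alone. Their integer parts would form a finitely branching tree with no infinite branch, and König's lemma would bound the length of all runs. ∎

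### 4.4 Ordinal Ranks

A counter ranking becomes single-valued if we leave the theory and allow rounding.

**Corollary 4.8.** *Let $\succ$ be a transitive well-founded relation definable in an o-minimal expansion of the real field. There are definable functions $\varphi_1,\dots,\varphi_k$ such that*

$$n_i(x)=\lfloor\varphi_i(n_1(x),\dots,n_{i-1}(x),x)\rfloor$$

*defines a map into $\mathbb N^k$ that decreases lexicographically along $\succ$. In particular, the ordinal height of $\succ$ is below $\omega^\omega$.*

*Proof.* Take a counter ranking $S$, and let $n(x)$ be the lexicographic minimum of $\lfloor r\rfloor$ over $r\in S_x$. Definition 3.3 shows that $n$ decreases along $\succ$. It has the stated form with

$$\varphi_i(t_1,\dots,t_{i-1},x)=\inf\{r_i\mid r\in S_x,\ t_j\le r_j<t_j+1\text{ for all }j<i\},$$

where an empty infimum is set to 0. ∎

The bound $\omega^\omega$ is optimal, because $\rhd$ on $[0,\infty)^k$ has height $\omega^k$.

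## 5 Separating the Certificates

### 5.1 Transition Invariants Are Stronger Than Lexicographic Ranking Functions

**Theorem 5.1.** *The relation $R_1$ has a linear Ramsey certificate, ranked by three linear functions. It has no lexicographic ranking function in any o-minimal expansion of the real field. Over $\mathbb Q$, it has none in linear rational arithmetic.*

Write a state as $s=(q,c)$, with $q=(a,b)$ and $c=(m,n)$. Pairs are compared componentwise, and a scalar added to a pair is added to both components. For $\rho\ge2$, let

$$B_\rho=\{(a,b)\mid |a-b|<2,\ a+b>\rho\}.$$

This is an open convex subset of the positive quadrant.

Say that a property holds *for slow transitions over $B_\rho$* if, for each compact $Q\subseteq B_\rho$, there are $\varepsilon>0$ and $N\ge0$ such that it holds for every transition $(q,c)\,R_1\,(q',c')$ with

$$q,q'\in Q,\qquad |q-q'|\le\varepsilon,\qquad c,c'\ge(N,N).$$

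Such properties are closed under finite conjunction and under increasing $\rho$. The theorem follows from the next lemma.

**Lemma 5.2.** *Let $f$ be definable in an o-minimal expansion of the real field. If $f(s')\le f(s)$ for slow transitions over $B_\rho$, then for some $\rho'\ge\rho$ we have $f(s')>f(s)-1$ for slow transitions over $B_{\rho'}$.*

*Proof.* **The limit at large counters.** The transition $(q,c)\to(q,c')$ is available whenever $c'\le c-1$. By the hypothesis, the limit

$$g(q)=\lim_{\min(m,n)\to\infty}f(q,m,n)\in(-\infty,+\infty]$$

therefore exists on $B_\rho$. It equals $\sup_{c\ge(N,N)}f(q,c)$, where $N$ belongs to any compact set containing $q$.

If $q'\le q$ in $B_\rho$, divide the segment between them into $\ell$ sufficiently short steps. Then $f(q',c)\le f(q,c+\ell)$ for large $c$. So $g(q')\le g(q)$.

**The limit is finite.** Fix $q=(a,b)\in B_\rho$. Put $t=\max(a,b)$, $q_1=(t+2,t+1)$ and $q_2=(t,t+1)$. Then $q_1\ge q_2\ge q$ in $B_\rho$. The program may reset $m$ at $q_1$ and $n$ at $q_2$.

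Take $\varepsilon$ and $N$ for the convex hull of these three points. Choose $\ell$ so that both segments split into $\ell$ steps of length at most $\varepsilon$. For all $m,n\ge N$ there is a run

$$
\begin{aligned}
(q_1,N,N+\ell+1)&\to(q_1,m+2\ell+1,N+\ell)\to^{\ell}(q_2,m+\ell+1,N)\\
&\to(q_2,m+\ell,n+\ell)\to^{\ell}(q,m,n),
\end{aligned}
$$

along which $f$ does not increase. The first state does not depend on $m$ or $n$, so $g(q)<\infty$.

**The limit is eventually continuous.** The function $g$ is definable, and so is its set $Z$ of discontinuities. Put $g^\pm(q)=\lim_{t\downarrow0}g(q\pm t)$. By monotonicity, $q\in Z$ exactly when $g^-(q)<g^+(q)$. If $q<q'$ strictly in both coordinates, then $g^+(q)\le g^-(q')$. A strictly increasing chain in $Z$ thus gives disjoint nonempty open intervals, and must be countable.

If $Z$ were unbounded, definable choice would give a definable function $\beta$ with $(a,\beta(a))\in Z$ for all large $a$. Since $\beta(a)>a-2$, the monotonicity theorem makes $\beta$ eventually strictly increasing. This is an uncountable chain in $Z$. Hence $Z$ is bounded, and $g$ is continuous on some $B_{\rho'}$.

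**Slow transitions change $f$ by less than 1.** Fix a point of $B_{\rho'}$, and take $\varepsilon$ and $N$ for a compact neighborhood of it. Inside this neighborhood, choose a box $[q^-,q^+]$ with the point in its interior, with diameter at most $\varepsilon$, and with $g(q^+)-g(q^-)<1/2$. Choose $c_0\ge(N,N)$ with $f(q^-,c_0)>g(q^-)-1/2$.

For $q$ in the box and $c\ge c_0+1$, the transition $(q,c)\to(q^-,c_0)$ gives

$$g(q^-)-\tfrac12<f(q^-,c_0)\le f(q,c)\le g(q)\le g(q^+).$$

Any two of these values $f(q,c)$ differ by less than 1. A compact subset of $B_{\rho'}$ is covered by the interiors of finitely many such boxes. A Lebesgue number of this cover and the largest of the counter thresholds give the required $\varepsilon$ and $N$. ∎

*Proof of Theorem 5.1.* The Ramsey certificate is $T_1$ from Section 2.1.

Suppose $(f_1,\dots,f_k)$ is a lexicographic ranking function. Assume inductively that, for slow transitions over some $B_\rho$, none of $f_1,\dots,f_{i-1}$ drops by 1 or more. These transitions are then ranked at an index at least $i$, so $f_i$ does not increase on them. Lemma 5.2 extends the assumption to $f_i$, with a larger $\rho$.

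After $k$ rounds, no component ranks the transition $(q,N+1,N+1)\to(q,N,N)$, for suitable $q$ and large $N$. This is a contradiction.

Finally, a linearly definable lexicographic ranking function over $\mathbb Q$ would transfer to $\mathbb R$, since Definition 3.1 is first-order. ∎

### 5.2 Counters Are Stronger Than Ranked Transition Invariants

Consider the following relation on $[0,\infty)^2$:

$$R_2:\quad a'\le a\ \wedge\ n'\le(1+a-a')\,n-1.$$

**Theorem 5.3.** *The relation $R_2$ has a semialgebraic counter ranking. It is not covered by finitely many ranking relations of semialgebraic functions, and so has no ranked Ramsey certificate in the real field.*

*Proof.* Let $(r_1,r_2)\in S_{(a,n)}$ if

$$2a\le r_1\le2a+1,\qquad r_2\ge(2+2a-r_1)\,n.$$

All sections are nonempty. Consider a transition. If $2a'\le r_1-1$, take $r'=(2a',2n')$.

Otherwise, put $t=a-a'$ and $\lambda=2+2a'-r_1\in[1,2]$. Then

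$$\lambda n'\le\lambda(1+t)n-1\le(\lambda+2t)n-1\le r_2-1,$$

so $r'=(r_1,r_2-1)$ works. Thus $S$ is a counter ranking.

For the second assertion, take finitely many semialgebraic functions. For each such $f$, there are a rational $\alpha\ge0$ and a semialgebraic $\gamma$ such that, for all large $a$,

$$\lim_{n\to\infty}f(a,n)/n^\alpha=\gamma(a),$$

with $\gamma(a)\ne0$ if $\alpha>0$. This follows from the finiteness of the set of growth exponents in a semialgebraic family [21].

Each $\gamma$ is eventually continuously differentiable. If $\alpha>0$, then $\gamma'(a)/\gamma(a)\to0$ as $a\to\infty$. So we can fix a large $a$, and then a small $t>0$, such that for all our functions

$$|\gamma(a)-\gamma(a-t)|<1\ \text{ if }\alpha=0,\qquad \frac{\gamma(a-t)(1+t)^\alpha}{\gamma(a)}>1\ \text{ if }\alpha>0.$$

Consider the transition from $s=(a,n)$ to $s'=(a-t,(1+t)n-1)$, for large $n$.

- If $\alpha=0$, then $|f(s)-f(s')|<1$.
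- If $\alpha>0$ and $\gamma(a)<0$, then $f(s)<0$.
- If $\alpha>0$ and $\gamma(a)>0$, then $f(s')>f(s)$.

This transition lies in none of the ranking relations. ∎

## 6 Constraint Solving with Counter Templates

A pfwCSP $(\mathcal C,\mathcal W)$ is a finite set $\mathcal C$ of universally quantified clauses over unknown predicates and functions, together with a set $\mathcal W$ of predicate variables that must be well-founded. In the constraints generated from μCLP in [26], the variables of $\mathcal W$ occur only positively.

For termination of a transition system $R$ from all states, these constraints require a well-founded predicate containing $R$. By Theorem 5.1, the real or rational version of the templates of [26] contains no solution for $R_1$. The dual, non-termination constraints have no solution either.

### 6.1 Stratified Families of Templates

Fix nonlinear real arithmetic, or linear real or rational arithmetic. Input formulas have rational constants.

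Let stratum $n$ consist of the substitutions described by parameter-free formulas of length at most $n$, as follows. Ordinary predicates receive such formulas. Function variables receive those that define total functions. Each variable of $\mathcal W$ receives $W_S$, where $S$ is given by such a formula, restricted to nonnegative counters.

Each stratum is finite. By Lemma 3.4(2), every candidate meets the well-foundedness constraints.

We use the CEGIS loop of [26]. The synthesis phase selects a candidate that satisfies the accumulated examples, from the lowest possible stratum. The validation phase decides whether it satisfies $\mathcal C$. If it does not, a violated instance is added to the examples. Validation stays in the background theory, and the instances can be taken algebraic, or rational in the linear case.

### 6.2 Relative Completeness

**Theorem 6.1.** *Let $(\mathcal C,\mathcal W)$ be a pfwCSP over nonlinear real arithmetic in which the variables of $\mathcal W$ occur only positively. Suppose it has a definable solution in which the interpretation of each variable of $\mathcal W$ has a Ramsey certificate. Then stratified CEGIS with counter templates terminates with a solution. The same holds in linear real or rational arithmetic if the Ramsey certificates are ranked.*

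*Proof.* By Theorem 4.1 or 4.3, each of these interpretations is contained in some $W_S$. By positivity, replacing it with $W_S$ preserves the clauses.

The new solution may use parameters. It is a first-order condition on them that the clauses hold and the functions are total, and well-foundedness holds for all their values. So they can be chosen real algebraic, or rational in the linear case, and then defined without parameters. Hence some stratum $n$ contains a solution.

This solution satisfies every example, so the synthesizer never goes beyond stratum $n$. That stratum is finite, and a rejected candidate is never proposed again. ∎

The solver of [26] runs a problem and its dual in parallel. Theorem 4.2 gives a semantic condition under which this strategy must succeed.

**Corollary 6.2.** *Let $R$ be given in nonlinear real arithmetic, and suppose that its transitive closure $R^+$ is semialgebraic. With the templates above, the parallel search for termination and non-termination of $R$ halts. It need not be given a formula for $R^+$.*

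*Proof.* Apply Theorem 4.2 to $R^+$. A counter ranking gives a solution of the termination constraints.

Otherwise $R^+$ has a definable recurrent set $Y$. The states that reach $Y$ in zero or more $R$-steps form a definable recurrent set for $R$. Definable choice supplies an initial state and a successor function on this set, and these solve the dual constraints. In either case, the argument of Theorem 6.1 shows that the corresponding search halts. ∎

## 7 Related Work

Podelski and Rybalchenko [23] introduced transition invariants. Cook, See and Zuleger [8] compare Ramsey-based and lexicographic termination provers experimentally, and [3] surveys both methods for linear programs. Kura and Unno [18] give a common game semantics to fixpoint transformations based on well-founded relations, disjunctively well-founded relations and counters. We compare the corresponding certificates when they must be definable in a fixed theory. This is a different question from the inter-reducibility of satisfiability problems conjectured in [26], which we do not address.

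The closest conversions known to us are those of Lee [19] for size-change systems and Ben-Amram [2] for integer monotonicity constraints. They build explicit ranking functions for those restricted abstractions. Theorem 5.1 shows that no single-valued lexicographic conversion exists for general linear transition invariants over dense domains.

Blass and Gurevich [6] bound ordinal heights in terms of the heights of the disjuncts, without a definability requirement. Bergsträßer et al. [4] eliminate Ramsey quantifiers in linear arithmetics, which lets them check well-foundedness of transitive linear relations. Theorem 4.2 instead produces certificates, and also applies to nonlinear relations. A recent preprint [27] gives complete piecewise ranking functions for single conjunctive linear loops over the rationals. The relation $R_1$ is disjunctive and lies outside that class.

Counters with lexicographic resets are an existing verification technique [12, 16]. They are history variables in the sense of Abadi and Lamport [1]. Our contribution is their completeness relative to definable transition invariants, and the proof that they cannot be eliminated.

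Fact B and its Presburger counterpart for linear orders [22] embed orders into lexicographic powers. Over the reals, such an embedding gives neither a lower bound nor a minimum decrease, so it does not certify termination. Corollary 4.8 parallels the bound of Khoussainov and Minnes [14] for automatic partial orders.

Our proofs borrow three techniques. The construction of $M$ in Lemma 4.5 comes from the theory of tame extensions [11]. The use of Fact A to define limits of distance functions follows the model-theoretic treatment of Hausdorff limits [10]. The compactness argument of Lemma 4.4 follows the pattern of Herbrand-style witnessing theorems [17].

## 8 Conclusion

In every o-minimal expansion of the real field, counter rankings prove termination of exactly the relations that have definable Ramsey certificates. Lexicographic ranking functions prove strictly fewer, already among linear programs. Replacing them by the templates $W_S$ gives stratified CEGIS a completeness guarantee stated in terms of transition invariants, with no change of background theory.

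Two problems remain open. Our proof does not bound the number of counters, and it is natural to ask whether a bound in terms of the dimension exists. The templates $W_S$ also contain quantifiers, and we have not implemented them. The two-valued certificate of Section 2.2 suggests starting with finite sets of affine ranks.
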